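# Schrödinger-Föllmer Sampler: Sharp Error Bounds without Smoothness or Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger-Föllmer sampler (SFS) approximates a distribution on $\mathbb R^p$ by $K$ Euler-Maruyama steps on the unit interval. The drift is either computed exactly or estimated from $m$ Gaussian draws per step. The standard Wasserstein bounds require the density ratio $f$ of the target to the standard Gaussian to be smooth and bounded away from zero. We remove both requirements. For the exact drift, an upper envelope on $f$ alone gives a 2-Wasserstein error of order $K^{-1/2}$, with no explicit dependence on $p$. If $f\le\zeta$, the constant grows like $\log\zeta\,\log\log\zeta$. For the estimated drift, we prove a bound for every absolutely continuous target. If $f\le\zeta$, it equals $\sqrt{p/K}+\sqrt{\zeta/m}$ up to logarithms. Lower bounds show that $K^{-1/2}$ is the exact worst-case rate and that $\sqrt{\zeta/m}$ is optimal up to logarithms.

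**KEY WORDS**: Euler-Maruyama discretization, Importance sampling, Non-asymptotic error bound, Schrödinger-Föllmer diffusion, Wasserstein distance.

## 1 Introduction

Huang et al. (2021) proposed to sample from a distribution $\mu$ on $\mathbb R^p$ by discretizing the diffusion
$$dX_t=b(X_t,t)\,dt+dB_t,\qquad X_0=0,\quad t\in[0,1],\tag{1.1}$$
whose drift is chosen so that $X_1\sim\mu$. They bounded the 2-Wasserstein error after $K$ steps by $\mathcal O(\sqrt{p/K})$, provided that $b$ grows at most linearly and
$$|b(x,t)-b(y,t')|\le C_1\big(|x-y|+|t-t'|^{1/2}\big).\tag{1.2}$$
For a drift estimated from $m$ Gaussian draws they obtained an additional term $\mathcal O(\sqrt{p/m})$. That result also needs a strong convexity condition, and needs the ratio $f=d\mu/dN(0,\mathbf I_p)$ to be bounded above, bounded away from zero, and Lipschitz with Lipschitz gradient.

Later work removed the convexity (Jiao et al., 2021) and raised the order in $1/K$ to one (Wang and Zhang, 2025; Sun, 2026). These rates still rest on smoothness and a positive lower bound for $f$, and their constants are exponential in the Lipschitz constant of $b$. The lower bound excludes all compactly supported targets, as well as the Gaussian mixtures on which SFS was first tested.

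This paper determines the accuracy of the unmodified sampler when these conditions fail. We prove three results.

(i) For the exact drift, we replace (1.2) by a strictly weaker one-sided growth condition on $f$. The error is at most $C\mathcal I\log(2\mathcal I)/\sqrt K$, where $\mathcal I$ measures the size of an upper envelope of $\log f$. For any measurable $f\le\zeta$ one can take $\mathcal I=1+2\log\zeta$, in every dimension. See Theorem 3.1.

(ii) For the estimated drift, we give a bound with a universal constant that holds for every $f$. See Theorem 3.2.

(iii) We show that the order $K^{-1/2}$ is exact. The factor $\mathcal I$ and the Monte Carlo term $\sqrt{\zeta/m}$ are optimal up to logarithms. See Theorem 3.3.

Section 2 recalls the sampler and Section 3 states the results. Section 4 discusses earlier work and Section 5 concludes. The proofs are in Appendix A.

We write $\gamma=N(0,\mathbf I_p)$, and $Z$ is a vector with law $\gamma$. The Euclidean and Frobenius norms are $|\cdot|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The symbols $W_2$, $\mathrm{TV}$ and $\mathrm{KL}$ denote the 2-Wasserstein distance, the total variation distance and the relative entropy. We put $\mathrm{Hel}^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Finally, $s=1/K$, $t_k=ks$, $\tau=1-t$ and $\tau_k=1-t_k$.

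## 2 Schrödinger-Föllmer sampler

### 2.1 Background on the diffusion

Fix a finite Borel version of $f=d\mu/d\gamma$, and let $Q_\tau g(x)=\mathbb Eg(x+\sqrt\tau Z)$. In this subsection the density of $\mu$ is bounded by a multiple of some Gaussian density. Then
$$F(x,t)=Q_{1-t}f(x),\qquad b=\nabla\log F,\qquad H=\nabla b$$
are smooth on $\mathbb R^p\times[0,1)$. Define
$$\mu_{x,t}(dy)=\frac{f(y)}{F(x,t)}N(x,\tau\mathbf I_p)(dy),\qquad D(x,t)=\mathrm{KL}\big(\mu_{x,t}\,\|\,N(x,\tau\mathbf I_p)\big).$$
The measure $\mu_{x,t}$ has mean $x+\tau b$ and covariance $\tau(\mathbf I_p+\tau H)$. The heat equation for $F$ gives
$$\partial_tb+Hb+\tfrac12\Delta b=0.\tag{2.1}$$
We abbreviate $b_t=b(X_t,t)$, and likewise $H_t$ and $D_t$. The following facts are classical (Föllmer, 1985; Lehec, 2013; see also Koike, 2026a).

**Proposition 2.1.** *The law of the solution of (1.1) has density $f(B_1)$ with respect to the law of $B$. Thus $X_1\sim\mu$, and $X_t$ has the law of $tX_1+\sqrt{t\tau}Z$ with $Z$ independent of $X_1$. On $[0,1)$ the process $b_t$ is a martingale, and*
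$$db_t=H_t\,dB_t,\qquad 2D_t=\mathbb E\Big[\int_t^1|b_u|^2du\,\Big|\,\mathcal F_t\Big].$$

### 2.2 The two algorithms

Let $\epsilon_k$ and $Z_{k,i}$ be independent vectors with law $\gamma$. Both algorithms are due to Huang et al. (2021).

**Algorithm 1 (exact drift).** Set $Y_0=0$ and
$$Y_{k+1}=Y_k+s\,b(Y_k,t_k)+\sqrt s\,\epsilon_{k+1},\qquad 0\le k<K.$$

**Algorithm 2 (estimated drift, gradient-free form).** Set $\widetilde Y_0=0$ and
$$\widetilde Y_{k+1}=\widetilde Y_k+\frac{s}{\sqrt{\tau_k}}\,\hat z_k+\sqrt s\,\epsilon_{k+1},\qquad 
\hat z_k=\frac{\sum_{i=1}^mZ_{k,i}\,f(\widetilde Y_k+\sqrt{\tau_k}Z_{k,i})}{\sum_{i=1}^mf(\widetilde Y_k+\sqrt{\tau_k}Z_{k,i})}.$$
We take $\hat z_k=0$ if the denominator vanishes. Neither algorithm needs the normalizing constant of $f$.

## 3 Theoretical properties

### 3.1 Error bound for Algorithm 1

Our only assumption is that, for some $\lambda\in[1/2,1)$,
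$$\log f\le h^2/2\quad\text{for a }\lambda\text{-Lipschitz function }h\ge0.\tag{E}$$
Put $\mathcal I=1+\int h^2d\gamma$. Condition (E) allows $f$ to be discontinuous and to vanish on arbitrary sets.

**Theorem 3.1.** *Under (E), for all $p,K\ge1$,*
$$W_2(\mathrm{Law}(Y_K),\mu)\le C_\lambda\,\frac{\mathcal I\log(2\mathcal I)}{\sqrt K},$$
*where $C_\lambda$ depends only on $\lambda$.*

**Remark 3.1.** Condition (E) covers the following cases.

(a) If $f\le\zeta$, take $h$ constant and $\lambda=1/2$. Then $\mathcal I=1+2\log\zeta$. For a posterior with prior $\gamma$ and likelihood at most one, $1/\zeta$ can be taken to be the marginal likelihood.

(b) If $f$ is $L$-Lipschitz, take $h^2=2\log(f+e+2L)$ and $\lambda=1/2$. Jensen's inequality gives $\mathcal I\le1+2\log(4+2L)$. The constant in Theorem 3.1 is therefore nearly logarithmic in $L$.

(c) Every density bounded by a multiple of a Gaussian density satisfies (E) with $h^2=c+\lambda^2|x|^2$ for suitable $c$ and $\lambda$. This includes all finite mixtures of nondegenerate Gaussians.

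**Remark 3.2.** Condition (1.2) implies (E) with $\lambda=1/2$. Indeed, let $u=\log f$. Taking $t=0$ and $t'=1$ shows that $\log Q_1f-u$ is Lipschitz. Since $\nabla u$ is $C_1$-Lipschitz, a Gaussian integral gives
$$\log Q_1f-u\ge\frac{|\nabla u|^2}{2(1+C_1)}-\frac p2\log(1+C_1).$$
Hence $u(x)=\mathcal O(1+|x|^{3/2})$, and so $u(x)\le c+|x|^2/8$ for some $c>0$.

**Remark 3.3.** For the test case $\frac12N(-8,0.5^2)+\frac12N(8,0.5^2)$ of Huang et al. (2021), we have $f\le e^{44}$, whereas $\partial_xb(0,1)=1021$. A Gronwall argument based on the Lipschitz constant puts the latter number in an exponent.

### 3.2 Error bound for Algorithm 2

Condition (E) is not needed here.

**Theorem 3.2.** *Let $\mu$ be any absolutely continuous distribution. Let $K,m\ge2$ and $\zeta\ge1$, and put*
$$\ell=\log(em),\qquad \omega=\frac\zeta m+\int(f-\zeta)_+\,d\gamma .$$
*Then, with a universal constant $C$,*
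$$W_2^2(\mathrm{Law}(\widetilde Y_K),\mu)\le C\Big[\frac{(p+\ell^2)\log(Km)}K+\ell^3\omega+\int\log_+\frac fm\,d\mu\Big].$$
*In particular, if $f\le\zeta\le m$, then*
$$W_2(\mathrm{Law}(\widetilde Y_K),\mu)\le C\sqrt{\frac{(p+\ell^2)\log(Km)}K}+C\sqrt{\frac{\zeta\ell^3}m}.\tag{3.1}$$

**Remark 3.4.** Up to logarithms, (3.1) has the rates in $K$ and $m$ of Theorem 4.3 of Huang et al. (2021). Of the hypotheses of that theorem it keeps only the upper bound on $f$, and the Monte Carlo term has no factor $p$. The target does not have to be mixed with a Gaussian.

**Remark 3.5.** Suppose $f\in L^r(\gamma)$ with $r>1$. The choice $\zeta=\|f\|_{L^r(\gamma)}m^{1/r}$ makes the last two terms in Theorem 3.2 of order $\ell^3m^{-(1-1/r)}$.

### 3.3 Lower bounds

**Theorem 3.3.** *There are universal constants $c,C>0$ such that the following hold in every dimension.*

*(i) For every $a\ge C$ there is a target with $f\in C_c^\infty$ as a function of the first coordinate, and with $\log\sup f\le Ca^2$, such that*
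$$\liminf_{K\to\infty}\sqrt K\,W_2(\mathrm{Law}(Y_K),\mu)\ge ca^2.$$

*(ii) If $m\ge\zeta\ge C$ and $K\ge C\ell^3$, there is a target with $f\le\zeta$ such that*
$$W_2^2(\mathrm{Law}(\widetilde Y_K),\mu)\ge\frac{c\,\zeta}{m\ell^2}.$$

**Remark 3.6.** By (i), Theorem 3.1 is optimal apart from the factor $\log(2\mathcal I)$. Part (i) also shows that first-order convergence in $W_2$ can fail for smooth $f$ once the positive lower bound is dropped. By (ii), more time steps cannot compensate for a small $m$.

## 4 Related work

For smooth $f$ bounded away from zero, Wang and Zhang (2025) proved $W_2=\mathcal O(ps+\sqrt{p/m})$. Sun (2026, Lemma 3.3) gave a first-order bound for the exact drift whose constant is exponential in the Lipschitz constant of $b$. Lin et al. (2026) studied a higher-order scheme, and Wang and Zhang (2026) obtained total variation bounds under regularity conditions. Koike (2026b) proved first-order Wasserstein bounds under Lipschitz-type conditions or log-concavity. For a fixed target in those classes and small $s$, these rates are faster than ours. Theorem 3.3(i) shows that the Wasserstein rates in $s$ cannot extend to our class.

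The closest results are those that allow $f$ to vanish.

- Jiao et al. (2021) regularize a smooth bounded ratio and obtain the Monte Carlo rate $m^{-1/10}$.
- Endo and Nakano (2024) prove weak convergence without a rate.
- Kaneko and Nakano (2026) obtain the rate $K^{-1/2}$ in total variation for the exact drift, assuming finite relative Fisher information. This assumption excludes jumps.
- Sun (2026, Theorem 3.1) treats a data-driven variant with Lipschitz $f$ and $\nabla f$. The discretization part of that $W_2$ bound is of order $K^{-1/4}$, with a constant depending on $p$.

Several ingredients of our proofs come from elsewhere. Comparing a sampler step with a probability flow step followed by noising is an idea of Jain and Zhang (2025); see also Li and Yan (2025). Their bounds concern a smoothed target in relative entropy or total variation, and they grow with $p$. Our Lyapunov function is modeled on the gradient estimate of Hamilton (1993). Lemma A.5 combines a perturbation argument in the style of Aida and Shigekawa (1994) with the link between Poincaré inequalities and contraction under Gaussian noise (Klartag and Ordentlich, 2025).

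For Algorithm 2 we use Hellinger processes (Kabanov et al., 1986), maximal agreement couplings (Völlering, 2016), and standard devices from importance sampling (Agapiou et al., 2017; Chatterjee and Diaconis, 2018). The proof of Theorem 3.3(i) uses the expansion of Talay and Tubaro (1990).

## 5 Conclusion

An upper envelope on the density ratio is enough for SFS to converge at the rate $K^{-1/2}$, and this rate is exact. For a bounded ratio, the number of steps needed with the exact drift is polylogarithmic in $\sup f$. The worst-case number of Monte Carlo draws is linear in $\sup f$, up to logarithms.

Some questions remain. We have not optimized the logarithms, and we do not know whether the factor $p$ in the first term of (3.1) is necessary. For product targets $\mathcal I$ can be of order $p$, and it is then better to apply Theorem 3.1 to each factor. A bound that exploits approximate product structure would be useful.

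## A Appendix

We use the Gaussian Poincaré, logarithmic Sobolev and concentration inequalities, and Gaussian hypercontractivity (Bakry et al., 2014). We also use the inequality of Talagrand (1996):
$$W_2^2(\nu,N(x,\tau\mathbf I_p))\le2\tau\,\mathrm{KL}(\nu\|N(x,\tau\mathbf I_p)).\tag{A.1}$$
If $g$ is $\theta$-Lipschitz with $\theta<1$, then (A.1) and $(u+\theta v)^2\le u^2/(1-\theta)+\theta v^2$ give
$$\frac12\int g^2d\nu\le\frac{Q_\tau g^2(x)}{2(1-\theta)}+\theta\tau\,\mathrm{KL}(\nu\|N(x,\tau\mathbf I_p)),\qquad 
\log\int e^{g^2/2}d\gamma\le\frac{\int g^2d\gamma}{2(1-\theta)}.\tag{A.2}$$
The second inequality follows from the first by the Gibbs variational principle. Since $\mathrm{Hel}^2\le\mathrm{KL}$, we also have
$$\int V\,d\nu'\le2\int V\,d\nu+2\,\mathrm{KL}(\nu\|\nu')\qquad\text{for }0\le V\le1.\tag{A.3}$$

### A.1 Preliminary lemmas for Theorem 3.1

In Sections A.1 and A.2 we assume (E), and the constants $c,C$ depend only on $\lambda$. Define
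$$\Psi(x,t)=\frac{Q_\tau h^2(x)}{1-\lambda}-\log F(x,t),\qquad \Phi=\tau\Psi .$$
Note that $\Phi(0,0)\le C\mathcal I$.

**Lemma A.1.** *On $\mathbb R^p\times[0,1)$,*
$$\tau|b|^2\le2D,\qquad \tau|H|\le C(1+D),\qquad (1-\lambda\tau)D+\tfrac12Q_\tau h^2\le\Psi,\tag{A.4}$$
$$|\nabla\Phi|\le C\sqrt\Phi,\qquad (\partial_t+\tfrac12\Delta)\Phi\le C\Phi.\tag{A.5}$$
*Moreover, $\|\log f(X_1)\|_2\le C\mathcal I$, and*
$$\mathbb P\big(\Psi(X_t,t)>C(\mathcal I+u)\big)\le2e^{-u}\qquad(u\ge0,\ t<1).\tag{A.6}$$

*Proof.* Let $\theta_i>-1$ be the eigenvalues of $\tau H$. Gaussians maximize entropy for a given covariance, so
$$2D\ge\tau|b|^2+\sum_i\big(\theta_i-\log(1+\theta_i)\big)\ge\tau|b|^2+c\sum_i\min(\theta_i^2,|\theta_i|).$$
This gives the first two bounds in (A.4). The third follows from $D\le\frac12\int h^2d\mu_{x,t}-\log F<\infty$ and (A.2).

The gradient bound in (A.5) follows from (A.4) and $|\nabla Q_\tau h^2|\le2\sqrt{Q_\tau h^2}$. Also,
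$$(\partial_t+\tfrac12\Delta)\Phi=\tfrac\tau2|b|^2-\Psi\le D-\Psi\le\lambda\tau D\le C\Phi.$$

Applying (A.2) to $h/\sqrt\lambda$ gives $\int f^{1/\lambda}d\gamma\le e^{C\mathcal I}$. By Hölder's inequality, every set $E$ of paths satisfies
$$\mathbb P(X\in E)\le e^{C\mathcal I}\,\mathbb P(B\in E)^{1-\lambda}.$$
Gaussian concentration gives $\mathbb P(\sqrt{Q_\tau h^2(B_t)}>\sqrt{\mathcal I}+u)\le e^{-u^2/2}$, and Markov's inequality gives $\mathbb P(\log f(B_1)>u)\le e^{-u}$. Both bounds therefore transfer to $X$. Finally, $\mathbb E[1/F(X_t,t)]\le1$ and $\mathbb E[1/f(X_1)]\le1$ control the lower tails of $\log F$ and $\log f$. The remaining claims follow. ∎

The next lemma controls the Euler scheme from an arbitrary starting point.

**Lemma A.2.** *For every stopping index $\kappa<K$,*
$$\mathbb E\Big[\Big(\sum_{k=\kappa}^{K-1}s|b(Y_k,t_k)|\Big)^2\,\Big|\,\mathcal F_{t_\kappa}\Big]\le C\big(1+\log(K-\kappa)\big)\,\Phi(Y_\kappa,t_\kappa).$$

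*Proof.* Fix $(x,t)$ with $\tau\ge s$ and write $b=b(x,t)$. Since $H\ge-\mathbf I_p/\tau$,
$$\log F(x+sb,t)\ge\log F(x,t)+s|b|^2/2.$$
The function $\sqrt{Q_\tau h^2}$ is 1-Lipschitz. Hence (A.4) gives
$$\Phi(x+sb,t)\le\Phi-\tfrac{s\tau}2|b|^2+Cs\tau|b|\sqrt\Psi+Cs^2\tau|b|^2\le(1+Cs)\Phi-\tfrac{s\tau}4|b|^2,$$
where the right-hand sides are evaluated at $(x,t)$.

By (A.5), Itô's formula and Fatou's lemma, $\mathbb E\Phi(y+\sqrt sZ,t+s)\le e^{Cs}\Phi(y,t)$ when $t+s<1$. Iterating these two inequalities and using $\Phi\ge0$, we get
$$\mathbb E\Big[\sum_{k\ge\kappa}s\tau_k|b(Y_k,t_k)|^2\,\Big|\,\mathcal F_{t_\kappa}\Big]\le C\Phi(Y_\kappa,t_\kappa).$$
Now apply the Cauchy-Schwarz inequality with $\sum_{k\ge\kappa}s/\tau_k\le1+\log(K-\kappa)$. ∎

Let $q_t$ be the density of $X_t$, so that $\nabla\log q_t=b-x/t$. Put $\mathcal Lb=\Delta b+H\nabla\log q_t$.

**Lemma A.3.** *We have $\int_0^1\mathbb E|b_t|^2dt\le C\mathcal I$ and $\int_0^1\tau\,\mathbb E|b_t|^4dt\le C\mathcal I^2$. For $0<u<v<1$,*
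$$\int_u^v\tau^2\,\mathbb E|\mathcal Lb(X_t,t)|^2dt\le C\mathcal I^2\big(1+\log(v/u)\big).$$

*Proof.* Let $A=\int_0^1|b_t|^2dt$. Then $\mathbb EA=2D(0,0)\le C\mathcal I$. The identity $\log f(X_1)=\int_0^1b_t\cdot dB_t+A/2$ and Lemma A.1 give $\|A\|_2\le C\mathcal I$. Since $\tau|b_t|^2\le2D_t\le\mathbb E[A|\mathcal F_t]$, the second integral is at most $\mathbb EA^2$.

Let $A'=\int_0^v\tau|H_t|^2dt$, which is in $L^2$ by Lemma A.1. Itô's isometry gives
$$\mathbb E\Big[\int_t^1(1-r)|H_r|^2dr\,\Big|\,\mathcal F_t\Big]=\int_t^1\mathbb E\big[|b_r|^2-|b_t|^2\,\big|\,\mathcal F_t\big]dr\le\mathbb E[A|\mathcal F_t].$$
Thus $\mathbb EA'^2\le2\,\mathbb E[A'A]$, and so $\|A'\|_2\le C\mathcal I$. By (A.4),
$$\int_0^v\tau^2\,\mathbb E|\operatorname{tr}H_t^3|\,dt\le C\,\mathbb E[A'(1+A)]\le C\mathcal I^2.$$

Every spatial derivative of $\log q_t$ is a polynomial in conditional moments of $Z$ given $tX_1+\sqrt{t\tau}Z$. These derivatives therefore have all moments under $q_t$, locally uniformly in $t\in(0,1)$. This justifies the next two identities.

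Apply the integrated Bochner formula to each component of $b$, with $\nabla^2\log q_t=H-\mathbf I_p/t$. It gives
$$\mathbb E|\mathcal Lb|^2=\mathbb E|\nabla H|^2-\mathbb E\operatorname{tr}H^3+t^{-1}\mathbb E|H|^2 .$$
Differentiating (2.1) and applying Itô's formula gives $\frac d{dt}\mathbb E|H|^2=\mathbb E|\nabla H|^2-2\,\mathbb E\operatorname{tr}H^3$. Hence
$$\mathbb E|\mathcal Lb|^2=\frac d{dt}\mathbb E|H|^2+\mathbb E\operatorname{tr}H^3+t^{-1}\mathbb E|H|^2 .$$
Multiply by $\tau^2$ and integrate by parts. The result follows from the bounds above and from $\tau^2\mathbb E|H_t|^2\le C\mathcal I^2$, which holds by Lemma A.1. ∎

We now construct a process that has the exact marginals at the grid times and whose drift is close to the Euler drift.

**Lemma A.4.** *Let $1\le n\le K-6$. There is a process $d\bar X_t=\bar\alpha_t\,dt+dB_t$ with $\bar X_0=0$, Markov at the grid times, such that $\bar X_{t_k}$ has the law of $X_{t_k}$ for all $k\le K$. Define*
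$$\alpha_t=b(\bar X_{t_k},t_k)\quad(t_k\le t<t_{k+1}),\qquad e_k^2=\int_{t_k}^{t_{k+1}}\mathbb E|\alpha_t-\bar\alpha_t|^2dt .$$
*Then*
$$e_0^2\le Cs^2\mathcal I^2,\qquad e_k^2\le s^2\int_{t_k}^{t_{k+3}}\mathbb E|\mathcal Lb(X_t,t)|^2dt\quad(1\le k<n),\tag{A.7}$$
*and, for $q\ge2$ and $k\le n$,*
$$\Big\|\int_{t_k}^1|\bar\alpha_t|\,dt\Big\|_q\le2\int_{t_k}^1\|b_t\|_q\,dt.\tag{A.8}$$

*Proof.* On $[0,s]$ and on $[t_n,1]$ take $\bar\alpha_t=b(\bar X_t,t)$. The bound on $e_0$ follows from $db_t=H_tdB_t$ and Lemma A.1.

For the other steps, consider the flow $\dot\xi_r=b(r\xi_r,r^2)$. Its vector field is smooth and has linear growth by Lemma A.1. It is the conditional mean velocity of $rX_1+\sqrt{1-r^2}Z$. By the continuity equation, the flow transports the laws of these variables into one another. Equation (2.1) gives
$$\ddot\xi_r=-r\,\mathcal Lb(r\xi_r,r^2).$$

Let $r_-=\sqrt{t_k}$ and $r_+=r_-+s/r_-$, so that $r_+^2\le t_{k+3}$ and $r_+\le2r_-$. Start the flow from $\xi_{r_-}=\bar X_{t_k}/r_-$. On $[t_k,t_{k+1})$, let $\bar\alpha_t$ be the average of $\dot\xi_r$ over $[r_-,r_+]$. Then
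$$\bar X_{t_{k+1}}=r_-\xi_{r_+}+B_{t_{k+1}}-B_{t_k}.\tag{A.9}$$
By induction, $r_-\xi_{r_+}$ has the law of $t_{k+1}X_1+(t_k-t_{k+1}^2)^{1/2}Z$. Adding the Brownian increment gives the law of $X_{t_{k+1}}$.

Taylor's formula gives $s(\bar\alpha_t-\alpha_t)=r_-\int_{r_-}^{r_+}(r_+-r)\ddot\xi_r\,dr$. Therefore
$$e_k^2\le\frac{s^2}{3r_-}\int_{r_-}^{r_+}\mathbb E|\ddot\xi_r|^2dr .$$
Since $r\xi_r$ has the law of $X_{r^2}$, the substitution $t=r^2$ proves (A.7). Finally, $\|b_t\|_q$ is nondecreasing in $t$, so $\|\bar\alpha_t\|_q\le\|b_{t_{k+3}}\|_q$ on this step. Summing gives (A.8). ∎

Errors made near time zero would add up to a factor $\log K$. The next lemma shows that the process forgets them.

**Lemma A.5.** *There is $c_*\in(0,1/8]$ with the following property. Let $1\le k\le N\le\min(n,c_*K/\mathcal I)$, and let $V$ be centered and $\mathcal F_{t_k}$-measurable. Then*
$$\|\mathbb E[V|\bar X_{t_N}]\|_2\le C(k/N)^{1/8}\|V\|_2 .$$

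*Proof.* Let $t\le1/2$. The law of $X_t/\sqrt t$ is $w\gamma$, where $w(\xi)=F(\sqrt t\xi,t)$. Put $\psi(\xi)=\Psi(\sqrt t\xi,t)$. By (A.4), $|\nabla\log w|^2\le Ct\psi$. By (A.5), $\sqrt\psi$ is $C$-Lipschitz and $\int\psi\,d\gamma\le C\mathcal I$. Hence $\log\int e^{c\psi}d\gamma\le C\mathcal I$ by (A.2).

Let $u$ be bounded with bounded gradient. Choose the constant $u_0$ so that $g=(u-u_0)\sqrt w$ has $\gamma$-mean zero. The entropy inequality and the Gaussian logarithmic Sobolev and Poincaré inequalities give
$$c\int g^2\psi\,d\gamma\le\mathrm{Ent}_\gamma(g^2)+C\mathcal I\int g^2d\gamma\le C\mathcal I\int|\nabla g|^2d\gamma .$$
It follows that
$$\int|\nabla g|^2d\gamma\le2\int|\nabla u|^2w\,d\gamma+Ct\mathcal I\int|\nabla g|^2d\gamma .$$
Also $\mathrm{Var}_{w\gamma}(u)\le\int g^2d\gamma\le\int|\nabla g|^2d\gamma$. Thus $w\gamma$ has Poincaré constant at most $4$ for $t\le4c_*/\mathcal I$, if $c_*$ is small.

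For $1\le i<N$, the variable $r_-\xi_{r_+}$ in step $i$ of (A.9) therefore has Poincaré constant at most $4t_i$. Let $\phi$ be bounded, and let $v_i$ be the variance of $\mathbb E[\phi(\bar X_{t_N})|\mathcal F_{t_i}]$. The elementary bound $s|\nabla Q_su|^2\le Q_su^2-(Q_su)^2$ gives $v_i\le4i(v_{i+1}-v_i)$. Hence
$$v_k\le v_N\prod_{i=k}^{N-1}\frac{4i}{4i+1}\le C(k/N)^{1/4}v_N .$$
Since $|\mathbb E[V\phi(\bar X_{t_N})]|\le\|V\|_2\sqrt{v_k}$, duality finishes the proof. ∎

We group the steps into dyadic blocks. Given $6\le M\le K/2$, let $J$ be the largest integer with $2^{-J}K\ge M$. For $0\le j\le J$ put
$$k_j=K-\lceil2^{-j}K\rceil,\qquad T_j=t_{k_j}.$$
Then $2^{-j}\le1-T_j\le2^{1-j}$. Apply Lemma A.4 with $n=k_J$, and define
$$\varepsilon_j^2=\sum_{k_{j-1}\le k<k_j}e_k^2\quad(1\le j\le J),\qquad R_j=\int_{T_{j-1}}^1|\bar\alpha_t|\,dt\quad(1\le j\le J+1).$$

**Lemma A.6.** *For $q\ge2$,*
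$$\varepsilon_1^2\le Cs^2\mathcal I^2\log K,\qquad\sum_{j=2}^J4^{-j}\varepsilon_j^2\le Cs^2\mathcal I^2,\tag{A.10}$$
$$\sum_j2^j\|R_j\|_2^2\le C\mathcal I,\qquad\sum_j4^j\|R_j\|_4^4\le C\mathcal I^2,\qquad\|R_j\|_q^2\le C2^{-j}(\mathcal I+q).\tag{A.11}$$

*Proof.* The bounds (A.10) follow from (A.7) and Lemma A.3, because $\tau_{k+3}\ge\tau_k/2$ for $k\le K-6$. The last bound in (A.11) follows from (A.8), (A.4) and (A.6).

For the two sums, let $I_i=[1-2^{1-i},1-2^{-i}]$ and $x_{i,q}=2^{i/2}\int_{I_i}\|b_t\|_q\,dt$ for $i\ge1$. By (A.8),
$$2^{j/2}\|R_j\|_q\le C\sum_{i\ge\max(1,j-1)}2^{(j-i)/2}x_{i,q}.$$
Hölder's inequality gives $x_{i,2}^2\le\int_{I_i}\mathbb E|b_t|^2dt$ and $x_{i,4}^4\le\int_{I_i}\tau\,\mathbb E|b_t|^4dt$. Young's convolution inequality and Lemma A.3 complete the proof. ∎

### A.2 Proof of Theorem 3.1

Put $\Lambda=\log(2\mathcal I)$. Drive $X$ and $Y$ by the same Brownian motion. Lemmas A.2 and A.3 then give $W_2^2\le C\mathcal I\log(2K)$, which proves the theorem when $K\le C\mathcal I$. We may therefore use the blocks with $M=6\mathcal I$ and assume that $N=\lfloor c_*K/\mathcal I\rfloor$ satisfies $1\le N\le k_1$. Note that $2^{-J}\asymp s\mathcal I$.

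*Step 1: a stopped change of measure.* For $t\le T_J$ let
$$L_t=\exp\Big(\int_0^t(\alpha-\bar\alpha)\cdot dB-\frac12\int_0^t|\alpha-\bar\alpha|^2du\Big).$$
Let $\sigma$ be the first time at which $\sum_{j=1}^J|L_{t\wedge T_j}-L_{t\wedge T_{j-1}}|$ reaches $1/4$, or $T_J$ if there is no such time. Put $d_j=L_{\sigma\wedge T_j}-L_{\sigma\wedge T_{j-1}}$. Then
$$\sum_j|d_j|\le\tfrac14,\qquad\mathbb E[d_j|\mathcal F_{T_{j-1}}]=0,\qquad\|d_j\|_2\le\tfrac54\varepsilon_j .$$
Define $\mathbb P'=L_\sigma\mathbb P$, so that $\mathbb P'\le\frac54\mathbb P$. Let $\nu'$ be the law of $\bar X_1$ under $\mathbb P'$.

*Step 2: the first block.* Put $\hat d_1=\mathbb E[d_1|\bar X_{T_1}]$, and $\hat d_j=d_j$ for $j\ge2$. Then $\sum_j|\hat d_j|\le1/2$. By the Markov property, $\nu'$ is also the law of $\bar X_1$ under $(1+\sum_j\hat d_j)\mathbb P$.

Split $d_1$ into increments of $L_{\sigma\wedge t}$ at the times $t_{2^i\wedge N}$, $i\ge0$. By (A.7) and Lemma A.3, the increment over $[t_N,T_1]$ has $L^2$ norm at most $Cs\mathcal I\sqrt\Lambda$, and each earlier increment has norm at most $Cs\mathcal I$. By Lemma A.5 and the Markov property, conditioning on $\bar X_{T_1}$ multiplies the bound for the $i$th early increment by $C(2^i/N)^{1/8}$. These factors have a bounded sum. Together with (A.10), this gives
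$$\sum_{j=1}^J4^{-j}\|\hat d_j\|_2^2\le Cs^2\mathcal I^2\Lambda.\tag{A.12}$$

*Step 3: transport from $\mu$ to $\nu'$.* Let $w_j=2^{j-J-2}$ and $\rho_j^\pm=w_j+(\hat d_j)_\pm$. The variable $\rho_0=1-\sum_j\rho_j^-$ is nonnegative, and
$$1=\rho_0+\sum_j\rho_j^-,\qquad1+\sum_j\hat d_j=\rho_0+\sum_j\rho_j^+ .$$
It therefore suffices to transport the law of $\bar X_1$ under $\rho_j^-\mathbb P$ to its law under $\rho_j^+\mathbb P$ for each $j$, and to add the quadratic costs.

The variables $\rho_j^+$ and $\rho_j^-$ have the same conditional mean $\rho_j\ge w_j$ given $\mathcal F_{T_{j-1}}$. Let $G_j=B_1-B_{T_{j-1}}$. Moving $\bar X_1$ to $\bar X_{T_{j-1}}+G_j$ costs at most $\mathbb E[\rho_j^\pm R_j^2]$.

Now condition on $\mathcal F_{T_{j-1}}$. Under the density $\rho_j^\pm/\rho_j$, the relative entropy of $G_j$ with respect to its Gaussian law is at most $\mathbb E[\hat d_j^2|\mathcal F_{T_{j-1}}]/\rho_j^2$, because $\mathrm{KL}\le\chi^2$. By (A.1), each of the two laws of $\bar X_{T_{j-1}}+G_j$ can be moved to its law under $\rho_j\mathbb P$ at cost at most $C2^{-j}\|\hat d_j\|_2^2/w_j$. Hence
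$$W_2^2(\mu,\nu')\le C\sum_{j=1}^J\Big(2^J4^{-j}\|\hat d_j\|_2^2+2^{j-J}\|R_j\|_2^2+\|\hat d_j\|_2\|R_j\|_4^2\Big)\le Cs\mathcal I^2\Lambda.\tag{A.13}$$
The last step uses (A.11), (A.12) and the Cauchy-Schwarz inequality.

*Step 4: from $\nu'$ to the sampler.* By Girsanov's theorem, $B'_t=B_t-\int_0^{t\wedge\sigma}(\alpha-\bar\alpha)\,du$ is a Brownian motion under $\mathbb P'$. Run Algorithm 1 with the increments of $B'$. Its continuous interpolation equals $\bar X$ up to time $\sigma$. After $\sigma$ the two processes still have the same noise.

Let $E_j=\{T_{j-1}\le\sigma<T_j\}$ for $j\le J$, and $E_{J+1}=\{\sigma=T_J\}$. Write $i=J+1-j$. For $j\le J$ we have $\sum_{l\le j}|d_l|=1/4$ on $E_j$. Chebyshev's inequality, (A.10) and $\log K\le C(J+\Lambda)$ give
$$\mathbb P(E_j)\le C4^{-J}(4^j+\log K)\le C4^{-i}(1+i)\Lambda .$$
The final bound also holds trivially for $j=J+1$.

Let $\Phi_j^*$ be the maximum of $\Phi(\bar X_{t_k},t_k)$ over $k_{j-1}\le k\le k_{j\wedge J}+1$. There are at most $C2^i\mathcal I$ such indices. By (A.6), a union bound and (A.11),
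$$\|\Phi_j^*+R_j^2\|_4\le C2^{-j}(1+i)\mathcal I .$$

Consider the stopping index $\kappa=\lfloor K\sigma\rfloor+1$. We have $s|b|\le C\sqrt\Phi$ at the grid times. So, on $E_j$,
$$|Y_\kappa-\bar X_{t_\kappa}|\le C\sqrt{\Phi_j^*}+R_j,\qquad|Y_K-\bar X_1|\le C\sqrt{\Phi_j^*}+R_j+\sum_{k\ge\kappa}s|b(Y_k,t_k)| .$$
Since $\sqrt\Phi$ is $C$-Lipschitz in $x$, the first bound gives $\Phi(Y_\kappa,t_\kappa)\le C(\Phi_j^*+R_j^2)$ on $E_j$. Also $E_j\in\mathcal F_{t_\kappa}$, and $K-\kappa\le C2^i\mathcal I$ on $E_j$.

Apply Lemma A.2 under $\mathbb P'$, then $\mathbb P'\le\frac54\mathbb P$, then Hölder's inequality. This yields
$$\mathbb E'|Y_K-\bar X_1|^2\le C\sum_{j=1}^{J+1}(1+i)\Lambda\cdot2^{-j}(1+i)\mathcal I\cdot\big(4^{-i}(1+i)\Lambda\big)^{3/4}\le C2^{-J}\mathcal I\Lambda^2 .$$
The right side is at most $Cs\mathcal I^2\Lambda^2$. Combining this with (A.13) proves the theorem. ∎

### A.3 Preliminary lemmas for Theorem 3.2

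From now on constants are universal unless stated otherwise. Let $b^\zeta=\nabla\log Q_\tau(f\wedge\zeta)$, and put
$$G(x,t)=\frac{\zeta/m+Q_\tau(f-\zeta)_+(x)}{Q_\tau(f\wedge\zeta)(x)}\ \ge\frac1m .$$
Let $\mathfrak h_k(x)$ be the Hellinger distance between $N(x+sb^\zeta(x,t_k),s\mathbf I_p)$ and the law of $\widetilde Y_{k+1}$ given $\widetilde Y_k=x$.

**Lemma A.7.** *There is $C_0\ge6$ such that, if $\eta=s/\tau_k\le1/(C_0(p+\ell))$ and $G=G(x,t_k)\le1$, then*
$$\mathfrak h_k^2(x)\le C\eta\ell^2G^2 .$$

*Proof.* Let $u_i$ and $v_i$ be the values of $f\wedge\zeta$ and $(f-\zeta)_+$ at $x+\sqrt{\tau_k}Z_i$, both divided by $Q_{\tau_k}(f\wedge\zeta)(x)$. Then
$$\mathbb Eu_i=1,\qquad u_i\le mG\le m,\qquad\mathbb Ev_i\le G .$$
Let $\bar u$ and $\bar v$ be the sample averages. We have $\mathrm{Var}(\bar u)\le G$, so $\mathbb P(\bar u<1/2)\le4G$. The vector $z=\mathbb E[u_1Z_1]=\sqrt{\tau_k}\,b^\zeta$ satisfies $|z|^2\le2\log m$ by (A.1).

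Fix a unit vector $e$. Put $y_i=e\cdot(Z_i-z)$, $y=e\cdot(\hat z-z)$ and $y^*=|z|+\max_i|e\cdot Z_i|$. Gaussian tail bounds give
$$\mathbb E[V(y^*)^r]\le C\ell^{r/2}(\mathbb EV+1/m)\qquad(0\le V\le1,\ r=1,2).\tag{A.14}$$
The average $S=m^{-1}\sum_iu_iy_i$ is centered. By (A.14) with $V=u_1/m$, we have $\mathbb ES^2\le G\,\mathbb E[u_1y_1^2]\le C\ell G$.

Define $y'$ like $y$, but with the weights $u_i$ alone. Then $S=\bar uy'$, also when $\bar u=0$. Hence
$$\mathbb Ey'^2\le4\,\mathbb ES^2+\mathbb E[(y^*)^2;\bar u<1/2]\le C\ell G,\qquad|\mathbb Ey'|=|\mathbb E[(1-\bar u)y']|\le C\sqrt\ell\,G .$$
Moreover, $|y-y'|\le2y^*V$ with $V=\bar v/(\bar u+\bar v)$ and $0/0=0$. Here $\mathbb EV\le6G$. By (A.14), the vector $\delta=\sqrt\eta(\hat z-z)$ satisfies
$$|\mathbb E\delta|\le C\sqrt{\eta\ell}\,G,\qquad\mathbb E[\delta\delta^\top]\le C\eta\ell G\,\mathbf I_p .$$

After rescaling, $\mathfrak h_k(x)=\mathrm{Hel}(\mathrm{Law}(\delta+\epsilon),\gamma)$, where $\epsilon\sim\gamma$ is independent of $\delta$. For large $C_0$,
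$$\mathbb P(|\delta|>1)\le m\,\mathbb P\big(|Z|^2>1/(4\eta)\big)\le m2^{p/2}e^{-1/(16\eta)}\le\eta/m^2\le\eta G^2 .$$
Let $\delta'=\delta\mathbf 1_{\{|\delta|\le1\}}$. The laws of $\delta+\epsilon$ and $\delta'+\epsilon$ have squared Hellinger distance at most $2\eta G^2$. The Cauchy-Schwarz inequality gives $|\mathbb E\delta'|\le C\sqrt{\eta\ell}\,G$.

Let $\delta''$ be an independent copy of $\delta'$. Since $e^r\le1+r+r^2$ for $|r|\le1$,
$$\chi^2(\mathrm{Law}(\delta'+\epsilon)\,\|\,\gamma)=\mathbb Ee^{\delta'\cdot\delta''}-1\le|\mathbb E\delta'|^2+|\mathbb E[\delta'\delta'^\top]|^2\le C(\eta\ell+p\eta^2\ell^2)G^2 .$$
The claim follows from $p\eta\le1$ and $\mathrm{Hel}^2\le\chi^2$. ∎

**Lemma A.8.** *Consider two Markov chains with the same starting point and positive transition densities. Let $\Sigma$ be the sum of their first $n$ squared one-step Hellinger distances, evaluated along the first chain. Then their $n$-step path laws satisfy*
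$$\mathrm{TV}\le16\,\mathbb E\min(1,\sqrt\Sigma).$$

*Proof.* Work under the first chain. Let $U_k$ be the square root of the likelihood ratio after $k$ steps, and let $\mathfrak h_k$ be the next one-step distance. The increment $U_{k+1}-U_k$ has conditional mean $-U_k\mathfrak h_k^2/2$ and conditional second moment $U_k^2\mathfrak h_k^2$.

Let $S$ be the sum of these increments over those $k<n$ for which $\max_{i\le k}U_i\le2$ and $\sum_{i\le k}\mathfrak h_i^2\le1$. Its compensator has absolute value at most $\min(1,\Sigma)$. Its martingale part $\mathcal M$ has predictable variation at most $4\min(1,\Sigma)$. The inequality $\mathbb E|\mathcal M_n|\le3\,\mathbb E\langle\mathcal M\rangle_n^{1/2}$ of Lenglart (1977) gives $\mathbb E|S|\le7\,\mathbb E\min(1,\sqrt\Sigma)$.

On $\{\Sigma\le1\}$, either $S=U_n-1$ or $S>1$. In both cases $(1-U_n)_+\le|S|$. Therefore
$$\mathrm{TV}=\mathbb E(1-U_n^2)_+\le2\,\mathbb P(\Sigma>1)+2\,\mathbb E|S|,$$
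which proves the lemma. ∎

**Lemma A.9** (Völlering, 2016). *Let $\nu_k$ and $\nu_k'$ be the laws of the first $k$ terms of two finite random sequences in $\mathbb R^p$. There is a coupling under which, for every $k$, the first $k$ terms agree with probability $1-\mathrm{TV}(\nu_k,\nu'_k)$.*

*Proof.* Suppose the first $k-1$ terms have been coupled with diagonal part $\nu_{k-1}\wedge\nu'_{k-1}$. This measure dominates the projection of $\nu_k\wedge\nu'_k$. Remove that projection from the diagonal, and extend the remaining coupling by the conditional kernels of $\nu_k-\nu_k\wedge\nu_k'$ and $\nu_k'-\nu_k\wedge\nu_k'$. Then add $\nu_k\wedge\nu'_k$ on the new diagonal. ∎

### A.4 Proof of Theorem 3.2

*Step 1: an a priori bound.* The vector $\hat z_k$ is either zero or a convex combination of the $Z_{k,i}$. Given the past, its mean therefore has norm at most $\sup_{|e|=1}\mathbb E\max_i|e\cdot Z_{k,i}|\le C\sqrt\ell$, and its second moment is at most $C(p+\ell)$. Separate the conditional means from the martingale part and apply Doob's inequality. This gives a variable $S^*$ such that, for all $k$,
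$$\Big|\sum_{l\ge k}\frac s{\sqrt{\tau_l}}\hat z_l\Big|\le C\sqrt{\tau_k\ell}+S^*,\qquad\mathbb E(S^*)^2\le Cs(p+\ell)\log K.\tag{A.15}$$
Write $r_m=\int\log_+(f/m)\,d\mu$. Comparing both laws with $\gamma$ and using (A.1), we get
$$W_2^2(\mathrm{Law}(\widetilde Y_K),\mu)\le C\big(\ell+s(p+\ell)\log K+r_m\big).$$
This proves the theorem if $\omega\ge1/2$ or $K<2M$, where $M=C_0(p+\ell)$. Assume from now on that neither holds.

*Step 2: truncation.* Let $\theta=\int(f-\zeta)_+d\gamma\le\omega$, and let $\mu^\zeta$ have ratio $(f\wedge\zeta)/(1-\theta)$. This ratio is at most $m$. Write $\mu=(1-\theta)\mu^\zeta+\theta\mu'$. Convexity of $W_2^2$ and (A.1) give
$$W_2^2(\mu,\mu^\zeta)\le4\theta\big(\mathrm{KL}(\mu'\|\gamma)+\mathrm{KL}(\mu^\zeta\|\gamma)\big)\le4\Big(\theta\log\frac{m^2}\theta+r_m\Big)\le C(\ell\omega+r_m).\tag{A.16}$$
Here and below we use $x\log(1/x)\le x\log m+1/m$.

The target $\mu^\zeta$ has drift $b^\zeta$, and it satisfies (E) with $\lambda=1/2$ and $\mathcal I\le2\ell$. For the rest of the proof, $X$, $Y$ and $\bar X$ refer to $\mu^\zeta$, with blocks defined by the present $M$. The chain $\widetilde Y$ still uses $f$.

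*Step 3: total variation on each block.* By Proposition 2.1, $G(X_t,t)$ is a nonnegative martingale on $[0,1)$ with initial value $\omega/(1-\theta)\le2\omega$. The maximal inequality and $\omega\ge1/m$ give
$$\mathbb E\min\big(1,\sup_tG(X_t,t)\big)\le\int_0^1\min(1,2\omega/u)\,du\le C\ell\omega .$$
Since $\sum_{k<k_j}s/\tau_k\le Cj$, Lemma A.7 shows that every path $(x_k)$ satisfies
$$\min\Big(1,\Big(\sum_{k<k_j}\mathfrak h_k^2(x_k)\Big)^{1/2}\Big)\le C\ell\sqrt j\,\min\Big(1,\max_{k<k_j}G(x_k,t_k)\Big).$$
By Girsanov's theorem and the martingale property of $b_t$, the relative entropy of $(X_{t_k})_{k\le k_j}$ with respect to $(Y_k)_{k\le k_j}$ is at most
$$\frac12\sum_{k<k_j}\int_{t_k}^{t_{k+1}}\mathbb E|b_t-b_{t_k}|^2dt\le\frac s2\,\mathbb E|b_{T_j}|^2\le Cs\ell2^j .$$
Lemma A.8 and (A.3) now bound the total variation distance between the paths of $Y$ and $\widetilde Y$ up to step $k_j$ by $C(\ell^2\omega\sqrt j+s\ell2^j)$.

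The relative entropy of $(\bar X_{t_k})_{k\le k_j}$ with respect to $(Y_k)_{k\le k_j}$ is at most $\frac12\sum_{i\le j}\varepsilon_i^2$. By (A.10) and Pinsker's inequality,
$$\mathrm{TV}\big((\bar X_{t_k})_{k\le k_j},(\widetilde Y_k)_{k\le k_j}\big)\le C\big(\ell^2\omega\sqrt j+s\ell(2^j+\sqrt{\log K})\big).\tag{A.17}$$

*Step 4: transport.* Couple these two sequences up to step $k_J$ by Lemma A.9. Extend each to its full process, including its noise, by conditional laws. Let $E_j$ be the event that they first differ at an index in $(k_{j-1},k_j]$, and let $E_{J+1}$ be the event that they agree up to $k_J$. Put $\pi_j=\mathbb P(E_j)$. For $j\le J$, the probability $\pi_j$ is bounded by (A.17).

On $E_j$ the two processes have a common position $V_j$ at time $T_{j-1}$. In each process, the sum of the later Gaussian increments is independent of the position at that time. Conditioning on $E_j$ changes the joint law of this pair by relative entropy at most $\log(1/\pi_j)$. By the chain rule and (A.1), in each process the conditional law of the position plus the later noise is within squared distance $C2^{-j}\log(1/\pi_j)$ of
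$$\mathrm{Law}(V_j|E_j)*N(0,(1-T_{j-1})\mathbf I_p).$$

It remains to add the drifts. For $\widetilde Y$ we use (A.15). For $\bar X$, Hölder's inequality and (A.11) with $q\asymp\ell$ give $\mathbb E[R_j^2;E_j]\le C2^{-j}\ell(\pi_j+1/m)$. Summing over $j$ and using $2^{-J}\le2sM$, we obtain
$$\begin{aligned}W_2^2(\mathrm{Law}(\widetilde Y_K),\mu^\zeta)&\le C\ell\sum_{j=1}^{J+1}2^{-j}(\pi_j+1/m)+C\,\mathbb E(S^*)^2\\&\le C\big(\ell^3\omega+s\ell^2\log K+s\ell(p+\ell)+s(p+\ell)\log K\big).\end{aligned}$$
Together with (A.16), this proves the theorem. ∎

### A.5 Proof of Theorem 3.3

It suffices to treat $p=1$. If $f$ depends only on the first coordinate, the first coordinate of either algorithm is the one-dimensional algorithm.

**Part (i).** Let $\mu$ be the law of $a\beta+U$. Here $a\ge10$, the variable $\beta$ is Bernoulli with mean $1/3$, and $U$ is independent of $\beta$ with a fixed smooth density supported in $[0,1]$. Then $\log\sup f\le Ca^2$. In Steps 1 and 2, $a$ is fixed and constants may depend on it.

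Put $u(x,t)=\mu_{x,t}([a,a+1])$, so that $\partial_tu+b\,\partial_xu+\frac12\partial_x^2u=0$. Choose $n$ with $\tau_n\asymp K^{-1/20}$. By Lemmas A.3 and A.4 and Girsanov's theorem,
$$\mathrm{KL}(\mathrm{Law}(X_{t_k})\,\|\,\mathrm{Law}(Y_k))\le Cs^2\tau_n^{-2}\log K\qquad(k\le n).\tag{A.18}$$

*Step 1: the steps after $t_n$.* By (A.3) and (A.18), with probability $1-o(s)$ the point $Y_n$ lies within $1/3$ of one of the intervals $[0,1]$ and $[a,a+1]$. Call this interval $I$. If $\mathrm{dist}(x,I)\le1$, then $\mu_{x,t}(I^c)\le Ce^{-1/\tau}$.

An Euler step averages $Y_k$ with the mean of $\mu_{Y_k,t_k}$, giving the latter the weight $s/\tau_k$, and then adds noise. Thus each later $Y_k$ is a convex combination of $Y_n$ and these means, plus a centered Gaussian of variance at most $\tau_n$. With probability $1-o(s)$, all these Gaussians are at most $1/3$ in absolute value. By induction the chain then stays within distance $1$ of $I$. Hence
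$$\mathbb P(Y_K>a/2)=\mathbb Eu(Y_n,t_n)+o(s).$$

*Step 2: the steps before $t_n$.* We have $\mu_{x,t}(dy)\propto\exp(xy/\tau-ty^2/(2\tau))\mu(dy)$, and $\mu$ has bounded support. Therefore
$$|\partial_t^i\partial_x^lu|\le C_{i,l}(1+|x|)^i\tau^{-2i-l},$$
and the same bounds hold for the mean $x+\tau b$. The averaging described in Step 1 shows that all moments of $Y_k$ are bounded uniformly in $k$ and $K$.

Freeze $b_0=b(x,t_k)$ and let $\mathcal A=\partial_t+b_0\partial_x+\frac12\partial_x^2$. Then $\mathcal Au=(b_0-b)\partial_xu$. By (2.1), at the point $(x,t_k)$ we have $\mathcal Au=0$ and $\mathcal A^2u=-H\partial_x^2u$. Three applications of Itô's formula on each step give
$$\mathbb Eu(Y_n,t_n)-\frac13=-\frac{s^2}2\sum_{k<n}\mathbb E(H\partial_x^2u)(Y_k,t_k)+\mathcal O(s^2\tau_n^{-6}).$$
Since $|H\partial_x^2u|\le C\tau^{-4}$, (A.18) allows us to replace $Y_k$ by $X_{t_k}$ with total error $o(s)$. By Itô's formula, the derivative of $t\mapsto\mathbb E(H\partial_x^2u)(X_t,t)$ is $\mathcal O(\tau^{-6})$. So the sum can be replaced by an integral, and
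$$\mathbb P(Y_K>a/2)-\frac13=-\frac s2\,\mathcal E_a+o(s),\qquad\mathcal E_a=\int_0^1\mathbb E(H\partial_x^2u)(X_t,t)\,dt .$$
Step 3 shows that this integral converges absolutely.

*Step 3: the coefficient.* Substitute $g=a^2t/\tau$, so that $\tau^{-1}=1+g/a^2$. Observing $X_t$ is equivalent to observing $\xi+Z/\sqrt g$, where $\xi=\beta+U/a$. Let $\bar\xi_g$ and $V_g$ be the conditional mean and variance of $\xi$. Let $\kappa_g$ be the conditional mean of $(\beta-u)(\xi-\bar\xi_g)^2$. Then $H=a^2\tau^{-2}V_g-\tau^{-1}$ and $\partial_x^2u=a^2\tau^{-2}\kappa_g$. Hence
$$a^{-2}\mathcal E_a=\int_0^\infty\mathbb E\big[\kappa_g(\tau^{-2}V_g-a^{-2}\tau^{-1})\big]dg .$$
Uniformly in $a\ge10$, we have $V_g\le C$ and $\mathbb E|\kappa_g|\le C\,\mathbb E|\beta-u|\le Ce^{-cg}$. By dominated convergence,
$$\lim_{a\to\infty}a^{-2}\mathcal E_a=\int_0^\infty\mathbb E\big[\pi_g^2(1-\pi_g)^2(1-2\pi_g)\big]dg,$$
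where $\pi_g=\mathbb P(\beta=1\mid\beta+Z/\sqrt g)$.

These posterior probabilities have the marginal laws of the filter $d\pi_g=\pi_g(1-\pi_g)\,dB_g$ with $\pi_0=1/3$. The function $\phi(\pi)=\pi(1-\pi)(1-2\pi)$ has $\phi''=-6(1-2\pi)$, and $\mathbb E\phi(\pi_g)\to0$ as $g\to\infty$. By Itô's formula the last integral equals $\phi(1/3)/3=2/81$.

Finally, $W_2^2\ge(a/2-1)^2\,|\mathbb P(Y_K>a/2)-1/3|$. This proves (i) for large $a$.

**Part (ii).** Put $\theta=\ell^{-2}$, and let $S$ be the set of $y\le-1$ for which the fractional part of $y/\sqrt s$ is at most $\theta/m$. Every Gaussian of variance at least $s$ gives $S$ mass at most $C\theta/m$, and $\gamma(S)\ge c\theta/m$. Consider the targets $\mu_0$ and $\mu_1$ with ratios
$$f_0=2\cdot\mathbf 1_{[0,\infty)},\qquad f_1=\frac{f_0+\zeta\mathbf 1_S}{1+\zeta\gamma(S)} .$$
Both ratios are at most $\zeta$, and $\pi:=\mu_1(S)\ge c\theta\zeta/m$. Let $\mathbb P_0$ and $\mathbb P_1$ be the corresponding laws of Algorithm 2.

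Choose $n$ with $\tau_n\asymp c_0/\ell$, where $c_0$ is small. We have $|\hat z_k|\le Z_k^*:=\max_i|Z_{k,i}|$. Hence $\|\widetilde Y_K-\widetilde Y_n\|_q\le C\sqrt{\tau_n(\ell+q)}$ under either law. Taking $q=3\ell$ gives
$$\mathbb P_i(|\widetilde Y_K-\widetilde Y_n|>1/4)\le m^{-3}\qquad(i=0,1).\tag{A.19}$$

We next compare the two chains up to step $n$, with the same $q$. Fix $k<n$ and a current position. The assumption on $K$ makes $\eta=s/\tau_k$ at most a small multiple of $\ell^{-2}$. Compute $\delta_i=\sqrt\eta\,\hat z_k$ for the two targets from the same draws. Then $\delta_0=\delta_1$ outside the event $E$ that some evaluation point lies in $S$, and $\mathbb P(E)\le C\theta$.

The increment divided by $\sqrt s$ has density $\rho_i(z)=\mathbb Ee^{z\delta_i-\delta_i^2/2}$ with respect to $\gamma$. Hypercontractivity gives
$$\|e^{z\delta-\delta^2/2}-1\|_{L^{2q}(\gamma)}\le(e^{(2q-1)\delta^2}-1)^{1/2}\le\sqrt{2q}\,|\delta|e^{q\delta^2}.$$
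Splitting according to whether $(Z_k^*)^2\le C\ell$, we obtain
$$\|\rho_1-\rho_0\|_{L^{2q}(\gamma)}\le C\sqrt{q\eta}\;\mathbb E\big[Z_k^*e^{q\eta(Z_k^*)^2};E\big]\le C\theta\sqrt{q\eta\ell}.$$
Jensen's inequality gives $\rho_0(z)\ge\exp(z\,\mathbb E\delta_0-\mathbb E\delta_0^2/2)$, so $\|\rho_0^{1-q}\|_{L^2(\gamma)}^{1/q}\le C$. By the Cauchy-Schwarz inequality,
$$\|\rho_1/\rho_0-1\|_{L^q(\rho_0\gamma)}\le C\theta\sqrt{q\eta\ell}.$$

For centered $V$ and $q\ge2$ one has $\|1+V\|_q^2\le1+(q-1)\|V\|_q^2$ (Rio, 2009). The squared $L^q$ norm of each one-step likelihood ratio is therefore at most $1+C\eta/\ell$. Since $\sum_{k<n}s/\tau_k\le C\ell$, the likelihood ratio up to step $n$ has $L^q(\mathbb P_0)$ norm at most $C$. Hölder's inequality gives
$$\mathbb P_1(\widetilde Y_n\le-1/2)\le C\,\mathbb P_0(\widetilde Y_n\le-1/2)^{1-1/q}.\tag{A.20}$$

If the squared error for $\mu_1$ is at least $\pi/32$, we are done. Otherwise $\mathbb P_1(\widetilde Y_K\le-3/4)\ge\pi/2$. We have $\pi^{1/(q-1)}\ge c$, and $m^{-3}/\pi$ is small for large $m$. Thus (A.19) and (A.20) give $\mathbb P_0(\widetilde Y_K\le-1/4)\ge c\pi$. Since $\mu_0$ is supported in $[0,\infty)$, its squared error is at least $c\pi/16$. This proves (ii). ∎
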